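\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\best}{\mathrm{best}}
\newcommand{\Median}{\mathrm{Median}}

\begin{document}

\title{Private Selection from Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given $K$ algorithms that are $\eps_1$-differentially private and return
scored outputs, Liu and Talwar showed how to compete with the best median
score at a privacy cost of $2\eps_1+\eps_0$, for arbitrarily small $\eps_0$.
The existing proofs, including the short recent ones, rest on explicit
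formulas for an output distribution.

We give a proof that needs no such formula. It analyzes the random dropping
algorithm of Cohen et al.\ and Ghazi et al. Rejection sampling turns samples
drawn on one dataset into samples drawn on an adjacent dataset, and it does so
only by deleting. The winning sample escapes deletion with probability at
least $e^{-2\eps_1}$, and then it still wins. The same argument covers the
other two selection algorithms of Liu and Talwar, and the joint selection of
several samples under an arbitrary objective.
\end{abstract}

\maketitle

\section{Introduction}

Differential privacy~\cite{DMNS} limits how much the record of one individual
can influence the outcome of a computation. Call two datasets \emph{adjacent}
if they differ in a single record.

\begin{definition}[Differential Privacy]
A randomized algorithm $\M$ is $(\eps,\delta)$-DP if
\[
  \Pr[\M(D)\in E]\le e^{\eps}\Pr[\M(D')\in E]+\delta
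\]
whenever $D,D'$ are adjacent and $E$ is a measurable set of outputs. We write
$\eps$-DP for $(\eps,0)$-DP.
\end{definition}

Suppose we have oracle access to $\eps_1$-DP algorithms $\M_1,\dots,\M_K$, the
\emph{candidates}, each of which returns an output together with a score. They
might be a private learner with $K$ settings of its hyperparameters. We would
like an output whose score reaches
\[
  \tau^*(D)=\max_i \Median(\M_i(D)).
\]
Running every candidate once and releasing the winner can cost $K\eps_1$ in
privacy. The main theorem of Liu and Talwar~\cite[Theorems 1.4 and 4.7]{LT}
says that little more than $2\eps_1$ is enough. We prove it in the following
stronger form, which is known from the later work~\cite{CLNSS,GKKKMZ}.

\begin{theorem}\label{thm:main}
Let $\eps_1,\eps_0>0$ and $\beta\in(0,1)$. Given $\eps_1$-DP candidates
$\M_1,\dots,\M_K$, there is an algorithm $\M$ that returns either $\bot$ or a
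sample drawn from some $\M_i(D)$, along with $i$, such that
\begin{enumerate}[(a)]
\item $\M$ is $(2\eps_1+\eps_0)$-DP.
\item On every $D$, with probability at least $1-\beta$, $\M$ returns a sample
  of score at least $\tau^*(D)$.
\item $\M$ never makes more than $KT$ oracle calls, where
  $T=\big\lceil 2\,(2/\beta)^{\eps_1/\eps_0}\ln(2/\beta)\big\rceil$.
\end{enumerate}
\end{theorem}

The original statement allows an additive $\delta$ in (a), a loss of $1/R$ in
the score in (b), and more calls in (c). Appendix~\ref{app:deferred} checks
that it follows, over its whole range of parameters.

\medskip\noindent{\bf The simplest previous proof:}
Cohen, Lyu, Nelson, Sarl\'os and Stemmer~\cite{CLNSS} introduced the algorithm
we use: draw a secret rate $p$, make each of $KT$ calls with probability $p$,
and release the winner. Ghazi, Kamath, Knop, Kumar, Manurangsi and
Zhang~\cite{GKKKMZ} take $p=e^{-\eps_1k}$ with $k$ geometric, and their
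Theorem~11 has the simplest privacy proof that we know of. For discrete
outputs, it writes the probability that call $j$ wins with value $y$ as
\begin{equation}\label{eq:old}
  \sum_{k\ge0}(1-e^{-\eps_0})e^{-\eps_0k}\cdot e^{-\eps_1k}P_j(y)\cdot
  \prod_{\ell\ne j}\Big(1-e^{-\eps_1k}P_\ell\big(U^{\ell}_{y,j}\big)\Big),
\end{equation}
where $P_\ell$ is the law of call $\ell$ and $U^{\ell}_{y,j}$ is the set of
values with which that call would beat $(y,j)$. It bounds each of the three
kinds of factor by its counterpart for $D'$ and $k+1$, and reassembles the
sum. The output $\bot$ is treated separately.

\medskip\noindent{\bf Our proof:}
We replace this calculation by one observation: \emph{the samples for $D'$ can
be obtained from the samples for $D$ by deletion, and deleting losers does not
change the winner.} So there is no output distribution to derive and nothing
to estimate about the losing calls. We follow a single sample and ask whether
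it is deleted. Continuous outputs, ties and $\bot$ are covered by the same
argument.

The algorithm, the pairing of $k$ with $k+1$, and the utility bound are those
of~\cite{CLNSS,GKKKMZ}. Our contribution is the privacy argument. It uses less
about the maximum than~\eqref{eq:old} does, and so it also applies to
selection rules for which winning does not factor over the other calls.

\subsection{Other Related Work}
Private selection for scores of low sensitivity is solved by the exponential
mechanism~\cite{MT}, and private repetition goes back to Gupta et
al.~\cite{GLMRT}. Liu and Talwar prove their theorem by extending the sparse
vector technique to estimated percentiles, using it to find a threshold, and
then sampling until the threshold is met. Papernot and Steinke~\cite{PS}
obtain $(2+\eta)\eps_1$-DP from a truncated negative binomial number of runs,
which they analyze through its generating function. Under mild utility
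requirements the factor $2$ cannot be reduced~\cite[Appendix D]{LT}, and
Talwar~\cite{Talwar} shows that a constant factor in privacy forces a number
of calls polynomial in $1/\beta$. For the online testing problem, which we do
not treat, see Chaturvedi, Henzinger and Upadhyay~\cite{CHU}.

Simulating a private algorithm on one input by rejection sampling from its
output on another is a familiar device in the local model. It is used by
Kasiviswanathan et al.~\cite{KLNRS} and by Bassily and Smith~\cite{BS}, and a
related mixture decomposition underlies the analysis of shuffling by Feldman,
McMillan and Talwar~\cite{FMT}. We borrow this device. We are not aware of an
earlier use of it to prove that selection is private.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:select} contains
the entire proof of Theorem~\ref{thm:main}. Section~\ref{sec:apps} gives two
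further uses of the argument. The appendix compares parameters
with~\cite{LT}.

\section{Preliminary and Notations}\label{sec:prelim}

A call to $\M_i(D)$ uses fresh randomness and returns a \emph{sample}
$y=(i,x,q)$, where $q\in[0,1]$ is the score and $x$ is any further output. As
in~\cite{LT}, $\Median(\M_i(D))$ is the largest $\tau$ with
$\Pr[q\ge\tau]\ge\frac12$. A largest one exists because $\Pr[q\ge\tau]$ is
left-continuous in $\tau$. For a finite list $S$ of samples, $\best(S)$ is the
first sample of highest score, or $\bot$ if $S$ is empty.

For adjacent $D$ and $D'$, we write
\[
  r_i(y)=\frac{\Pr[\M_i(D')=y]}{\Pr[\M_i(D)=y]}
\]
for the likelihood ratio, read as a Radon--Nikodym derivative when the outputs
are not discrete. Since $\M_i$ is $\eps_1$-DP, $r_i$ exists and can be taken
to lie in $[e^{-\eps_1},e^{\eps_1}]$ everywhere.

\section{Private selection}\label{sec:select}

To \emph{thin} a list is to keep each entry independently with probability
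$e^{-\eps_1}$, preserving the order. Algorithm~\ref{alg:select} is the
algorithm of~\cite{GKKKMZ}, with the dropping carried out one round at a time.

\begin{algorithm}[ht]
\flushleft Input: parameters $\eps_1,\eps_0>0$, an integer $T$, and oracle
access to $\M_1(D),\dots,\M_K(D)$.
\begin{itemize}
\item Let $L$ be a list containing $T$ copies of each candidate.
\item Toss a coin with heads probability $e^{-\eps_0}$ until it shows tails.
  After each head, thin $L$.
\item Run the remaining entries of $L$ on $D$ to get a list $S$ of samples,
  and output $\best(S)$.
\end{itemize}
\caption{The selection algorithm $\M$.}
\label{alg:select}
\end{algorithm}

\begin{theorem}\label{thm:privacy}
For every $T$, Algorithm~\ref{alg:select} is $(2\eps_1+\eps_0)$-DP.
\end{theorem}

\begin{proof}
Fix adjacent $D,D'$ and run the algorithm on $D$. Form a sublist $S'$ of $S$
by keeping each sample $y$, drawn from $\M_i$ say, independently with
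probability
\begin{equation}\label{eq:keep}
  e^{-\eps_1}r_i(y)\in[e^{-2\eps_1},1].
\end{equation}
A call to $\M_i(D)$ then yields a kept sample in a given set $B$ with
probability $e^{-\eps_1}\Pr[\M_i(D')\in B]$. So $S'$ is distributed as if we
had thinned $L$ once more and then run it on $D'$. That is what the algorithm
does on $D'$, conditioned on its first toss being heads.

Whatever $S$ is, $\best(S')=\best(S)$ unless the winning sample is deleted.
By~\eqref{eq:keep}, equality therefore holds with probability at least
$e^{-2\eps_1}$ given $S$. Hence for every set $E$ of outputs,
\begin{align*}
  e^{-2\eps_1}\Pr[\M(D)\in E]
  &\le\Pr[\best(S')\in E]\\
  &=\Pr[\M(D')\in E\mid\text{first toss is heads}]
  \le e^{\eps_0}\Pr[\M(D')\in E].\qedhere
\end{align*}
\end{proof}

The list $S'$ appears only in the analysis; the algorithm never needs to know
$r_i$. It remains to check utility, where the bound is that
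of~\cite[Theorem 12]{GKKKMZ}.

\begin{theorem}\label{thm:utility}
With $T$ as in Theorem~\ref{thm:main}, Algorithm~\ref{alg:select} outputs a
sample of score at least $\tau^*(D)$ with probability at least $1-\beta$.
\end{theorem}

\begin{proof}
The number of heads exceeds $t=\ln(2/\beta)/\eps_0$ with probability at most
$e^{-\eps_0t}=\beta/2$. Condition on any number of heads up to $t$, and let
$p=e^{-\eps_1t}=(\beta/2)^{\eps_1/\eps_0}$. Each of the $T$ copies of a
candidate with median $\tau^*(D)$ is run and reaches that score with
probability at least $p/2$, independently. All of them fail with probability
at most $e^{-pT/2}\le\beta/2$.
\end{proof}

Since $L$ never has more than $KT$ entries, this completes the proof of
Theorem~\ref{thm:main}.

\section{Applications}\label{sec:apps}

Nothing in this section is needed for the main theorem.

\subsection{Selecting several samples}
Let $f$ be a measurable function on finite lists of samples that does not
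otherwise depend on the dataset. Say that $f$ has \emph{certificates of size
$c$} if every list $S$ has a set of at most $c$ entries such that
$f(S')=f(S)$ for every sublist $S'$ that retains them. The condition is
modeled on stable sample compression~\cite{BHMZ}. The function $\best$ has
certificates of size one, and we used no other property of it for privacy.

\begin{theorem}
If $f$ has certificates of size $c$, then Algorithm~\ref{alg:select} with
output $f(S)$ in place of $\best(S)$ is $(2c\eps_1+\eps_0)$-DP.
\end{theorem}

\begin{proof}
Form $S'$ as in the proof of Theorem~\ref{thm:privacy}. Given $S$, its whole
certificate is kept with probability at least $e^{-2c\eps_1}$. So the last
display of that proof holds with $f$ for $\best$ and $e^{-2c\eps_1}$ for
$e^{-2\eps_1}$.
\end{proof}

For example, $f(S)$ may be the sublist of length at most $c$ that maximizes
any fixed objective, with ties broken lexicographically by position. This
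sublist is its own certificate. The objective may reward a set of models for
being both accurate and different from one another, in which case the event
that a given set wins need not factor as in~\eqref{eq:old}. Cohen et
al.~\cite{CLNSS} obtain the same privacy cost for $c$ successive selections of
one sample each.

\subsection{Known thresholds and random stopping}
Let $Q$ be the algorithm that runs a uniformly random candidate. The privacy
of the other two selection algorithms of Liu and Talwar, which they prove by
summing series, also follows from~\eqref{eq:keep}.

\begin{theorem}[{\cite[Theorems 1.2(a) and 1.3(a)]{LT}}]
Let $\tau\in[0,1]$ and $\gamma\in(0,1)$, and draw independent samples from
$Q(D)$ one at a time.
\begin{enumerate}[(a)]
\item Returning the first sample of score at least $\tau$ (with
  non-termination counted as $\bot$) is $2\eps_1$-DP.
\item Stopping with probability $\gamma$ after each draw, and returning the
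  best sample seen, is $3\eps_1$-DP.
\end{enumerate}
\end{theorem}

\begin{proof}
Applied to an infinite i.i.d.\ stream from $Q(D)$, rule~\eqref{eq:keep} is
ordinary rejection sampling and leaves an i.i.d.\ stream from $Q(D')$. For
(a), the output is unchanged unless the first sample reaching $\tau$ is
deleted. Given the stream, it is thus unchanged with probability at least
$e^{-2\eps_1}$.

For (b), let each entry of the stream be a stop symbol with probability
$\gamma$ and a sample otherwise, and output $\best$ of the samples before the
first stop. Keep samples by~\eqref{eq:keep} and stop symbols with probability
$e^{-\eps_1}$. This again leaves the corresponding stream for $D'$. The output
is unchanged if the winner and the first stop are both kept, which has
probability at least $e^{-3\eps_1}$ given the stream. The algorithm in (b) is
this one conditioned on an output other than $\bot$, an event of probability
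$1-\gamma$ on every dataset.
\end{proof}

\section{Conclusions}
The privacy cost of selection is the cost of keeping the winner while the
samples for one dataset are filtered into samples for another. This accounts
for $2\eps_1$, and the remaining $\eps_0$ hides the one extra round of
thinning that the filter introduces. We used the fact that the candidates
satisfy pure DP, as the main theorem assumes. It would be interesting to
recover the R\'enyi DP bounds of~\cite{PS,GKKKMZ} by a similar argument.

\appendix
\section{Deferred Proofs}\label{app:deferred}

We recover the theorem in the parameters of~\cite{LT}, including its
degenerate cases. Both bounds on the number of calls
in~\cite[Theorem 4.7]{LT}, the expected one and the worst-case one, are of the
order of the bound below plus a nonnegative term.

\begin{corollary}
Let $\eps_1,\beta>0$, $\eps_0,\delta\in[0,1]$, and let $R\ge1$ be an integer.
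Given $K$ candidates that are $\eps_1$-DP, there is a
$(2\eps_1+\eps_0,\delta)$-DP algorithm that returns a sample of score at least
$\tau^*(D)-1/R$ except with probability $\beta+\delta/R$. In particular, it
returns $\bot$ with probability at most $\beta+\delta$. It always makes at
most
\[
  K\left(\frac{R+1}{\beta^2}\right)^{6+12\eps_1/\eps_0}
  \frac{\ln(R/\delta)}{\eps_0^2}
\]
calls, where the bound is infinite if $\eps_0=0$ or $\delta=0$.
\end{corollary}

\begin{proof}
If $\beta+\delta/R\ge1$, output $\bot$ without making any call. Otherwise
$\beta<1$ and $\ln(R/\delta)\ge1-\delta/R>\beta$.

For $\eps_0>0$, use Theorem~\ref{thm:main}. With $z=2/\beta>2$ and
$\rho=\eps_1/\eps_0$,
\[
  T\le 2z^{\rho}(z-1)+1\le 2z^{\rho+1}=z^{\rho+2}\beta
  \le\left(\frac{R+1}{\beta^2}\right)^{6+12\rho}\frac{\ln(R/\delta)}{\eps_0^2}.
\]

For $\eps_0=0$ the number of calls is unrestricted, and the exponential
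mechanism~\cite{MT} with base measure $Q(D)$ suffices, where $Q$ runs a
uniformly random candidate. Let $\lambda=R\ln(2K/\beta)$. Draw samples
$y=(i,x,q)$ from $Q(D)$, accept each with probability
$w(y)=e^{\lambda(q-1)}\in[e^{-\lambda},1]$, and return the first accepted one.
The output lies in $E$ with probability
$\E[w(y)\mathbf{1}_{y\in E}]/\E[w(y)]$. Each expectation changes by a factor
of at most $e^{\eps_1}$ between adjacent datasets, which gives $2\eps_1$-DP.
For $E=\{q<\tau^*-1/R\}$, the numerator is at most
$e^{\lambda(\tau^*-1/R-1)}$ and the denominator is at least
$e^{\lambda(\tau^*-1)}/(2K)$, so the ratio is at most
$2Ke^{-\lambda/R}=\beta$.
\end{proof}

\end{document}
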